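# The Value of a Model in Gain Design for Diffusively Coupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much coupling gain is saved in practical formation control by knowing the agents. The agents are SISO and maximal equilibrium-independent passive, with proper storage functions and no feedthrough. Each edge carries the same static controller and an adjustable gain. We show that a model-free law, in which each edge reads only its own error, asymptotically meets any strictly feasible edgewise tolerance $\varepsilon$. For proportional controllers, its limiting total gain is at most the least total gain that achieves tolerance $3\varepsilon/4$, plus an arbitrarily small constant. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can replace $3/4$ by a larger constant, even when given exact first-order models. For nonlinear controllers that are odd, increasing and unbounded, we obtain matching upper and lower bounds for every reference tolerance between $\varepsilon/2$ and $\varepsilon$. Finally, for proportional controllers, we measure the error in the $p$-norm and the gains in the $q$-norm. The model-free guarantee extends to all pairs with $2/p+1/q=1$. For all other rational or infinite exponents, approximating both quantities within some fixed power of the network size is NP-hard.

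## I. Introduction

Networks of vehicles, robots and generators are commonly coordinated by diffusive coupling. When the agents differ, a finite coupling gain leaves a residual formation error. Gain is costly, so one would like to place it on the edges that need it. This appears to require models of the agents, which are often unavailable.

Passivity offers a way to work without them [1], [2]. Sharf, Koch, Zelazo and Allgöwer [3] showed that amplifying a fixed edge controller brings unknown maximal equilibrium-independent passive (MEIP) agents arbitrarily close to a desired formation. They bounded a sufficient uniform gain from three experiments per agent. To reduce conservatism, they also proposed an iteration with a separate gain on each edge. Neither scheme has a guarantee relative to the best gain vector, and both can spend far more than it does (Example 1). This leaves open what is lost by designing without a model.

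Other approaches to the choice of gains address different questions. Model-based sufficient gains for practical synchronization appear in [4], [5]. Adaptive weights [6] and edge-wise funnel coupling [7] attain synchronization or prescribed error bounds, without a comparison to the least possible gain. The distributed scheme of [8] optimizes spectral quantities of the graph, and [9] optimizes a coupling budget for oscillators with known dynamics. The adaptation law used here treats edge gains as Lagrange multipliers. That idea appears in the saddle-point network dynamics of [10]. Its multiplicative form comes from the exponential method of multipliers [11] and resembles the Physarum dynamics [12].

The closest quantitative results concern selfish routing. Our upper bound adapts the variational-inequality argument behind the price of anarchy [13], [14]. For the design of routing networks with affine delays, simple $4/3$-approximations are known to be optimal unless $\mathrm P=\mathrm{NP}$ [15]–[17]. Those reductions concern delay at a traffic equilibrium and use edge-specific delays, costs or budgets. In our problem all edges are identical and undirected, so a different reduction is needed.

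This paper makes three contributions, under the assumptions of Section II.

1. We bound the limiting total gain of a decentralized model-free law in terms of the optimal model-based design (Theorem 1).
2. We prove that no polynomial-time algorithm with exact models has a better worst-case ratio, unless $\mathrm P=\mathrm{NP}$. This holds for each nominal controller and each reference tolerance between $\varepsilon/2$ and $\varepsilon$ (Theorem 2). It is the main result.
3. For proportional controllers, we classify the pairs of norms that allow a constant-factor guarantee (Theorem 4). Euclidean error with Euclidean gain, the pair used in [3], is on the intractable side.

*Notations.* The graph $\mathcal G=(\mathbb V,\mathbb E)$ is finite, undirected and connected, with $\mathbb E\ne\emptyset$. After orienting the edges, its incidence matrix $\mathcal E$ satisfies $(\mathcal E^Ty)_e=y_i-y_j$ for $e=(i,j)$. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|_p$ for the $p$-norm, $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Scalar functions and inequalities act on vectors entrywise, and $1/\infty=0$.

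## II. Background: Passivity and Network Optimization

### A. Diffusively Coupled Systems

Each vertex carries a SISO agent
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),$$
with a finite-dimensional state and continuous $f_i,h_i$. Given a desired formation $\zeta^\star\in\mathrm{Im}(\mathcal E^T)$, the loop is closed by
$$z=\mathcal E^Ty-\zeta^\star,\qquad \mu_e=a_e\gamma(z_e),\qquad u=-\mathcal E\mu. \tag{1}$$
Here $z$ is the formation error and $a>0$ is the gain vector. Throughout, the *nominal controller* $\gamma:\mathbb R\to\mathbb R$ is continuous, odd, strictly increasing and unbounded. We put $\Gamma(s)=\int_0^s\gamma$. The *proportional* controller is $\gamma(s)=s$. A decorated output, such as $\hat y$, has the correspondingly decorated error $\hat z=\mathcal E^T\hat y-\zeta^\star$.

Let $k_i\subset\mathbb R^2$ be the set of steady-state input-output pairs of $\Sigma_i$, and let $k$ be the stacked relation. We use MEIP [2] in the following form.

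**Assumption 1.** Each $k_i$ is maximally monotone. For every $(\hat u_i,\hat y_i)\in k_i$, there is a continuous, nonnegative, radially unbounded function $H_i$ such that all trajectories satisfy
$$H_i(x_i(t_2))-H_i(x_i(t_1))\le\int_{t_1}^{t_2}(u_i-\hat u_i)(y_i-\hat y_i)\,dt,\qquad t_1\le t_2. \tag{2}$$

Strict passivity is not required. We call $(u^\circ,y^\circ)\in k$ *balanced* if $\mathbf 1^Tu^\circ=0$. Since $\mathbf 1^T\mathcal E=0$, every steady state of a diffusively coupled network is balanced.

### B. Edge Controllers with Multipliers

A maximally monotone relation on $\mathbb R$ is the subdifferential of a closed proper convex function [18, §24]. Thus $k^{-1}=\partial K^\star$, where $K^\star(y)=\sum_iK_i^\star(y_i)$. Steady states of (1) minimize $K^\star(y)+\sum_ea_e\Gamma(z_e)$, which is the optimal potential problem of [2]. We need a version with constraints.

Let $g_1,\dots,g_J:\mathbb R^{\mathbb E}\to\mathbb R$ be convex and continuously differentiable, where $J\ge0$. For a positive vector $\alpha$, replace the controller in (1) by
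$$\mu=\mathrm{diag}(\alpha)\gamma(z)+\sum_jb_j\nabla g_j(z),\qquad \dot b_j=b_jg_j(z),\qquad b_j(0)>0. \tag{3}$$
We call $(\hat u,\hat y,\hat b)$ an *equilibrium triple* if $(\hat u,\hat y)\in k$, $\hat b\ge0$, and
$$\hat u=-\mathcal E\Big(\mathrm{diag}(\alpha)\gamma(\hat z)+\sum_j\hat b_j\nabla g_j(\hat z)\Big),\qquad g_j(\hat z)\le0,\qquad \hat b_jg_j(\hat z)=0. \tag{4}$$

**Proposition 1.** *Let Assumption 1 hold, and suppose some balanced pair satisfies $g_j(z^\circ)<0$ for all $j$. Then equilibrium triples exist, and they all have the same error $\hat z$. Every maximal solution of the closed loop with (3) is defined and bounded on $[0,\infty)$, and $z(t)\to\hat z$. Every limit point of $b(t)$ as $t\to\infty$ belongs to an equilibrium triple.*

The proof uses standard passivity and saddle-point arguments and is given in Appendix A.

## III. Problem Formulation

We first record the properties of constant gains.

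**Lemma 1.** *Let Assumption 1 hold, and suppose a balanced pair exists. For each constant $a>0$, the network (1) has a unique steady-state error $z(a)$, and $z(t)\to z(a)$ along every solution. The map $a\mapsto z(a)$ is continuous. If $z=z(a)$ and $z'=z(a')$, then*
$$\sum_ea_e\gamma(z_e)(z_e-z'_e)\le\sum_ea'_e\gamma(z'_e)(z_e-z'_e). \tag{5}$$

*Proof.* The first claim is Proposition 1 with $J=0$. Monotonicity of $k$ gives
$$0\le(u-u')^T(y-y')=-(\mu-\mu')^T(z-z'),$$
which is (5). Rearranging,
$$\sum_ea_e\big(\gamma(z_e)-\gamma(z'_e)\big)(z_e-z'_e)\le\sum_e(a'_e-a_e)\gamma(z'_e)(z_e-z'_e).$$
All terms on the left are nonnegative. An edge maximizing $|z_e-z'_e|$ therefore satisfies
$$a_e|\gamma(z_e)-\gamma(z'_e)|\le\|a-a'\|_1\,\gamma(\|z'\|_\infty).$$
Since $\gamma^{-1}$ is continuous, $z\to z'$ as $a\to a'$. ∎

**Definition 1.** A tolerance $\varepsilon$ is *strictly feasible* in the $p$-norm if some balanced pair has $\|z^\circ\|_p<\varepsilon$. The *optimal gain* for tolerance $r$ is
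$$\mathrm{OPT}_{p,q}(r)=\inf\{\|a\|_q:\ a>0,\ \|z(a)\|_p\le r\},$$
with $\inf\emptyset=\infty$. We abbreviate $\mathrm{OPT}=\mathrm{OPT}_{\infty,1}$.

Strict feasibility is necessary for any edge controllers to produce a steady state with error below $\varepsilon$. The quantity $\mathrm{OPT}(r)$ is the total gain needed to keep every edge within $r$, given exact models and unlimited computation.

**Example 1.** Consider consensus of integrators on a path. The first two agents receive constant disturbances $+1$ and $-1$, and the others are undisturbed. In steady state only the first edge has a nonzero controller output, so $\mathrm{OPT}(r)=1/\gamma(r)$. A uniform gain meeting tolerance $\varepsilon$ has total at least $|\mathbb E|/\gamma(\varepsilon)$. For proportional controllers, the iteration in [3, Algorithm 3] increases all gains equally, so from a uniform start it has the same loss.

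We seek a guarantee whose ratio does not depend on the graph or the agents.

**Problem 1.** Given $0<r<\varepsilon$, find gains with $\|z(a)\|_\infty\le\varepsilon$ whose total $\|a\|_1$ is at most a constant times $\mathrm{OPT}(r)$. Determine the best constant, with and without models.

**Remark 1.** As in [3], the design consists of the gains in (1). Feedforward terms and integral action can remove steady-state error by changing that architecture, and they are not part of the comparison.

## IV. Model-Free Tuning of the Edge Gains

Fix a floor $a_0>0$, which may be arbitrarily small. Each edge runs
$$a_e=a_0+b_e,\qquad \dot b_e=b_e\big(\Gamma(z_e)-\Gamma(\varepsilon)\big),\qquad b_e(0)>0. \tag{6}$$
The gain rises while the edge violates the tolerance and falls while it has slack. The law runs together with the agents and needs no experiments or separation of time scales. Its performance is described by
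$$\rho(r)=\max_{0\le\theta\le r}\frac{\gamma(\theta)(\varepsilon-\theta)}{\gamma(\varepsilon)(\varepsilon-r)},\qquad 0<r<\varepsilon. \tag{7}$$

**Theorem 1.** *Let Assumption 1 hold, and let $\varepsilon$ be strictly feasible in the $\infty$-norm. Every maximal solution of (1), (6) is defined and bounded on $[0,\infty)$. Both $z(t)$ and $z(a(t))$ converge to the same vector $\hat z$, and $\|\hat z\|_\infty\le\varepsilon$. For all $r\in(0,\varepsilon)$,*
$$\limsup_{t\to\infty}\|a(t)\|_1\le\rho(r)\,\mathrm{OPT}(r)+(1+\rho(r))\,a_0|\mathbb E|. \tag{8}$$

The claim about $z(a(t))$ means that adaptation can be switched off. Freezing the gains at time $t$ gives a constant design with error at most $\varepsilon+o(1)$.

*Proof.* The law is (3) with $\alpha=a_0\mathbf 1$ and $g_e(z)=\Gamma(z_e)-\Gamma(\varepsilon)$. Proposition 1 gives boundedness and $z(t)\to\hat z$, with $\|\hat z\|_\infty\le\varepsilon$. Each limit point $\hat a=a_0\mathbf 1+\hat b$ of $a(t)$ satisfies $z(\hat a)=\hat z$, and $\hat b_e=0$ unless $|\hat z_e|=\varepsilon$. The continuity in Lemma 1 now gives $z(a(t))\to\hat z$.

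Let $a'>0$ have error $z'=z(a')$ with $\|z'\|_\infty\le r$, and put
$$m=\max_{0\le\theta\le r}\gamma(\theta)(\varepsilon-\theta).$$
We estimate both sides of (5) for $\hat a$ and $a'$. On the right,
$$\gamma(z'_e)(\hat z_e-z'_e)\le\gamma(|z'_e|)(\varepsilon-|z'_e|)\le m.$$
On the left,
$$\gamma(\hat z_e)(\hat z_e-z'_e)\ge\gamma(|\hat z_e|)(|\hat z_e|-r).$$
The last expression equals $\gamma(\varepsilon)(\varepsilon-r)$ when $\hat b_e>0$. It is at least $-m$ on every edge, because it can be negative only when $|\hat z_e|<r$. Hence
$$\gamma(\varepsilon)(\varepsilon-r)\|\hat b\|_1-ma_0|\mathbb E|\le m\|a'\|_1,$$
so $\|\hat b\|_1\le\rho(r)(\|a'\|_1+a_0|\mathbb E|)$. Adding the floor and taking the infimum over $a'$ proves (8). ∎

For the proportional controller,
$$\rho(r)=\begin{cases}r/\varepsilon,& r\le\varepsilon/2,\\[2pt] \dfrac{\varepsilon}{4(\varepsilon-r)},& r\ge\varepsilon/2.\end{cases} \tag{9}$$
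In particular, $\rho(3\varepsilon/4)=1$.

## V. Limits of Model-Based Design

We now show that exact models do not improve the ratio (7) in polynomial time. Very simple agents suffice.

**Definition 2.** A network is *elementary* if $\zeta^\star=0$ and its agents are
$$\dot x_i=-\varphi_i(x_i)+u_i,\qquad y_i=x_i.$$
Each $\varphi_i$ is continuous and nondecreasing, with at most two affine pieces given by rational data, and $\sum_i\varphi_i$ has a zero.

These agents satisfy Assumption 1 with $H_i=\frac12(x_i-\hat y_i)^2$. A zero of $\sum_i\varphi_i$ gives a balanced pair at consensus. Every positive tolerance is therefore strictly feasible, and by Theorem 1 every optimal gain is finite.

**Theorem 2.** *Fix a nominal controller $\gamma$, a rational $\varepsilon>0$, and $r\in(\varepsilon/2,\varepsilon)$. Let $0<\rho'<\rho(r)$ and $C\ge0$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm that, given any elementary network, returns $a>0$ with*
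$$\|z(a)\|_\infty\le\varepsilon,\qquad \|a\|_1\le\rho'\,\mathrm{OPT}(r)+C.$$

**Corollary 1.** *Let the controllers be proportional. Under the hypotheses of Theorem 1, the law (6) meets tolerance $\varepsilon$ with limiting total gain at most $\mathrm{OPT}(3\varepsilon/4)+2a_0|\mathbb E|$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm meets a fixed rational tolerance $\varepsilon$ on all elementary networks with either of the following guarantees:*

*i) total gain at most $\mathrm{OPT}(r)+C$, for fixed $r\in(3\varepsilon/4,\varepsilon)$ and $C$;*

*ii) total gain at most a constant times $\mathrm{OPT}(\varepsilon)$.*

*Proof.* Apply Theorems 1 and 2 with (9). For i), $\rho(r)>1$. For ii), $\mathrm{OPT}(\varepsilon)\le\mathrm{OPT}(r)$ and $\rho(r)\to\infty$ as $r\to\varepsilon$. ∎

The proof of Theorem 2 takes three lemmas. The first supplies a hard covering problem, and the other two translate it into gain design.

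### A. A Covering Problem

A *Label Cover* instance consists of a bipartite graph $(U,U',F)$, regular on each side, and a map $\pi_{vv'}:[m_1]\to[m_2]$ for each edge $vv'\in F$. A labeling assigns elements of $[m_1]$ to $U$ and elements of $[m_2]$ to $U'$. It satisfies $vv'$ if $\pi_{vv'}$ sends the label of $v$ to the label of $v'$. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 3** ([19]–[21]). *For each $\sigma>0$ there are constants $m_1,m_2$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most $\sigma|F|$ edges.*

A *covering instance* consists of nonempty finite sets $U,S,W$, an owner $o(s)\in U$ for each $s\in S$, and a nonempty set $N(s)\subseteq W$ for each $s\in S$. For $T\subseteq S$, write $N(T)=\bigcup_{s\in T}N(s)$. The next lemma is a gap version of red-blue set cover [22]. Its proof combines the usual decoding of label lists with a product construction.

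**Lemma 2.** *Let $1/\eta\ge3$ be an integer. It is NP-hard to distinguish the following covering instances.*

*(Yes) Some $T\subseteq S$ contains exactly one element of each owner in $U$, and $|N(T)|\le\eta|W|$.*

*(No) Every $T\subseteq S$ with $|o(T)|\ge\eta|U|$ has $|N(T)|\ge(1-\eta)|W|$.*

*Proof.* Apply Theorem 3 with $\sigma=\eta^4$. By adding unused labels, assume that $t=\eta m_2$ is an integer. Put
$$S=U\times[m_1],\qquad o(v,i)=v,\qquad R=U'\times[m_2],\qquad W=R^t.$$
For $s=(v,i)$, let $R(s)=\{(v',\pi_{vv'}(i)):vv'\in F\}$. Let $N(s)$ consist of the tuples with at least one entry in $R(s)$. Since $t$ is constant, the construction takes polynomial time. If $R(T)=\bigcup_{s\in T}R(s)$ has density $\beta$ in $R$, then $N(T)$ has density $1-(1-\beta)^t$ in $W$.

If a labeling satisfies all edges, let $T$ consist of its labels on $U$. Then $\beta=1/m_2$, and $N(T)$ has density at most $t/m_2=\eta$.

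Now suppose that no labeling satisfies more than $\sigma|F|$ edges, and let $|o(T)|\ge\eta|U|$. For $v'\in U'$, let $d_{v'}$ count its edges to $o(T)$, and let $n_{v'}$ count the elements of $R(T)$ with first entry $v'$. The sums below run over the vertices with $d_{v'}>0$.

Give each $v\in o(T)$ a label $i$ with $(v,i)\in T$. Give each $v'$ the most frequent projected label on its edges to $o(T)$. This satisfies at least $\sum d_{v'}/n_{v'}$ edges. Regularity gives $\sum d_{v'}\ge\eta|F|$ and $d_{v'}\le|F|/|U'|$. By the Cauchy–Schwarz inequality,
$$\eta^2|F|^2\le\Big(\sum\frac{d_{v'}}{n_{v'}}\Big)\Big(\sum d_{v'}n_{v'}\Big)\le\sigma|F|\cdot\frac{|F|}{|U'|}|R(T)|.$$
Thus $\beta\ge1/(\eta^2m_2)$, and $(1-\beta)^t\le e^{-1/\eta}\le\eta$. ∎

### B. From Coverings to Networks

We view a steady state of an elementary network as a flow. Edge $e$ carries $|\mu_e|=a_e\gamma(|z_e|)$ from its higher-output end to its lower-output end, and the net inflow at vertex $i$ is $\varphi_i(y_i)$. This flow is acyclic. It therefore decomposes into weighted paths, along which $y$ strictly decreases, from vertices with $\varphi_i(y_i)<0$ to vertices with $\varphi_i(y_i)>0$. The paths starting or ending at $i$ have total weight $|\varphi_i(y_i)|$.

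Conversely, suppose we are given outputs and a flow with these net inflows, and that on every edge the flow is positive and runs strictly downhill. Then they form a steady state for the positive gains $a_e=|\mu_e|/\gamma(|z_e|)$.

By continuity, choose $\theta\in(0,r)$ such that
$$\frac{\gamma(\theta)(\varepsilon-\theta)}{\gamma(\varepsilon)(\varepsilon-r)}>\rho',\qquad \frac{\varepsilon-r}{\varepsilon-\theta}=\frac{\ell}{L} \tag{10}$$
for some integers $0<\ell<L$. Put $D=L-\ell$, so that
$$Lr-D\varepsilon=\ell\theta. \tag{11}$$
Choose a rational $\xi$ with
$$0<2\xi<\min\{\ell\theta,\ D(2r-\varepsilon)\}. \tag{12}$$

Given a covering instance, take $U\cup S\cup W$ as vertices and join them by internally disjoint paths:

- a *short path* of $\ell$ edges from $o(s)$ to $s$, for each $s\in S$;
- a *linking path* of $D$ edges from $s$ to $w$, for each $s\in S$ and $w\in N(s)$;
- a *direct path* of $L$ edges from $v$ to $w$, for each $v\in U$ and $w\in W$.

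Interior vertices have $\varphi=0$. For $v\in U$, $s\in S$ and $w\in W$, set
$$\varphi_v(y)=-\frac1{|U|},\qquad \varphi_s(y)=\frac{(y-D\varepsilon)_+}{\xi},\qquad \varphi_w(y)=\frac1{|W|}-\frac{(-y)_+}{\xi}. \tag{13}$$
The graph is connected, and $\sum_i\varphi_i(y)\to\pm\infty$ as $y\to\pm\infty$, so the network is elementary. Place $U,S,W$ at levels $L,D,0$, respectively. Every edge joins consecutive levels, so every path from $U$ to $W$ has at least $L$ edges.

The set $U$ supplies one unit of flow. It is cheaper to absorb this flow in $S$ than in $W$, but a vertex $s$ absorbs only when its output exceeds $D\varepsilon$. The tolerance then forces all of $N(s)$ above zero, where these vertices demand their full share. Saving gain thus requires serving most of $U$ while raising little of $W$.

**Lemma 3.** *For a No instance, every $a>0$ with $\|z(a)\|_\infty\le\varepsilon$ satisfies*
$$\|a\|_1\ge B_{\rm no}:=\frac{(1-\eta)L}{\gamma(\varepsilon)}.$$

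*Proof.* Take a steady state and a path decomposition of its flow. Let $T=\{s\in S:y_s>D\varepsilon\}$. Paths start in $U$ or at vertices of $W$ with negative output, and they end in $T\cup W$. We show that the paths of length at least $L$ have total weight at least $1-\eta$.

Suppose first that $|o(T)|\ge\eta|U|$. Then $|N(T)|\ge(1-\eta)|W|$. Each $w\in N(T)$ is joined by $D$ edges to a vertex with output above $D\varepsilon$. Hence $y_w>0$, and its net inflow is $1/|W|$. The paths ending in $N(T)$ therefore have weight at least $1-\eta$. They start at positive outputs, hence in $U$, and have length at least $L$.

Suppose instead that $|o(T)|<\eta|U|$. The paths starting in $U\setminus o(T)$ have weight at least $1-\eta$. If such a path avoided $W$, it would begin with a short path to some $s\notin T$ and would end in $T$. This is impossible, because $y_s\le D\varepsilon$ and the output decreases along the path. Each such path therefore meets $W$ and has length at least $L$.

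In both cases, $(1-\eta)L\le\sum_e|\mu_e|\le\gamma(\varepsilon)\|a\|_1$. ∎

**Lemma 4.** *For a Yes instance,*
$$\mathrm{OPT}(r)\le B_{\rm yes}:=\frac{\ell}{\gamma(\theta-2\xi/\ell)}+\frac{2\eta L}{\gamma(\ell r/L)}.$$

*Proof.* Let $T$ be as in the Yes case. Put $\lambda_w=1/|W|$ for $w\in N(T)$ and $\lambda_w=\eta/|W|$ otherwise. Then $\Lambda=\sum_w\lambda_w\le2\eta<1$.

Send $\lambda_w/|U|$ along each direct path from $v$ to $w$. Send $(1-\Lambda)/|U|$ along the short path to each $s\in T$. Choose the outputs $y_v=Lr-\xi$ for $v\in U$, and
$$y_s=\begin{cases}D\varepsilon+\xi(1-\Lambda)/|U|,&s\in T,\\ Dr-\xi,&s\notin T,\end{cases}\qquad y_w=\begin{cases}D(\varepsilon-r)+\xi,&w\in N(T),\\ -\xi(1-\eta)/|W|,&w\notin N(T).\end{cases}$$
Interpolate linearly along the paths. By (13), the net inflow at every vertex equals $\varphi_i(y_i)$. Using (11), the total output drops are as follows.

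| Path | Edges | Total drop |
|---|---|---|
| short, $s\in T$ | $\ell$ | in $[\ell\theta-2\xi,\ \ell\theta]$ |
| short, $s\notin T$ | $\ell$ | $\ell r$ |
| linking, $s\in T$ | $D$ | in $[Dr-\xi,\ Dr]$ |
| linking, $s\notin T$, $w\notin N(T)$ | $D$ | in $[Dr-\xi,\ Dr]$ |
| linking, $s\notin T$, $w\in N(T)$ | $D$ | $D(2r-\varepsilon)-2\xi$ |
| direct, $w\notin N(T)$ | $L$ | in $[Lr-\xi,\ Lr]$ |
| direct, $w\in N(T)$ | $L$ | $\ell r+D(2r-\varepsilon)-2\xi$ |

By (12), the drop on every edge lies in $(0,r]$. On edges of direct paths it is at least $\ell r/L$.

It remains to make every flow positive. For each pair $(s,w)$ with $w\in N(s)$, move an amount $\tau>0$ from the direct path between $o(s)$ and $w$ to the route through $s$. Net inflows do not change, and for small $\tau$ every edge carries positive downhill flow. The gains $a_e=|\mu_e|/\gamma(|z_e|)$ are then positive and satisfy $\|z(a)\|_\infty\le r$.

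As $\tau\to0$, the short paths to $T$ carry total flow $1-\Lambda\le1$, the direct paths carry $\Lambda\le2\eta$, and all other flows vanish. The drops do not depend on $\tau$. Thus $\lim_{\tau\to0}\|a\|_1\le B_{\rm yes}$. ∎

*Proof of Theorem 2.* By (10),
$$\lim_{\eta,\xi\to0}\frac{B_{\rm no}}{B_{\rm yes}}=\frac{L\gamma(\theta)}{\ell\gamma(\varepsilon)}>\rho'.$$
Fix $\eta$ and $\xi$ with $\rho'B_{\rm yes}<B_{\rm no}$. Multiplying all $\varphi_i$ and all gains by a positive integer $M$ preserves the steady-state outputs. Choose $M$ and a rational $B$ such that
$$\rho'MB_{\rm yes}+C<B<MB_{\rm no}.$$
None of these constants depends on the covering instance, so the scaled network can be built in polynomial time.

On a Yes instance, the supposed algorithm returns $\|a\|_1<B$ by Lemma 4. On a No instance, it returns $\|a\|_1>B$ by Lemma 3. Lemma 2 then implies $\mathrm P=\mathrm{NP}$. ∎

**Remark 2.** If $\gamma$ is convex on $[0,\infty)$, the ratio $\rho(r)$ is also optimal for $r\le\varepsilon/2$, with no complexity assumption. Both $\gamma(\theta)/\theta$ and $\theta(\varepsilon-\theta)$ are nondecreasing on $(0,r]$, so $\rho(r)=\gamma(r)/\gamma(\varepsilon)$. For a single edge with $\varphi_1=-\varphi_2=M$, we have $\mathrm{OPT}(\varepsilon)=\rho(r)\mathrm{OPT}(r)$ for every $M>0$. In particular, the whole curve (9) is sharp.

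## VI. Other Measures of Error and Gain

In this section the controllers are proportional. For $2\le p<\infty$, consider the law
$$a_e=a_0+b|z_e|^{p-2},\qquad \dot b=\frac bp\big(\|z\|_p^p-\varepsilon^p\big),\qquad b(0)>0, \tag{14}$$
where $|z_e|^0=1$. It is model-free, but unlike (6) it uses one network-wide scalar, $\|z\|_p$.

**Theorem 4.** *Let $\gamma(s)=s$ and $p,q\in[1,\infty]$.*

*i) Suppose $2/p+1/q=1$. Let Assumption 1 hold, and let $\varepsilon$ be strictly feasible in the $p$-norm. Use (14) if $p<\infty$ and (6) if $p=\infty$. Then all solutions are bounded, $z(t)$ and $z(a(t))$ converge to a common $\hat z$ with $\|\hat z\|_p\le\varepsilon$, and*
$$\limsup_{t\to\infty}\|a(t)\|_q\le\mathrm{OPT}_{p,q}(3\varepsilon/4)+2a_0|\mathbb E|^{1/q}.$$

*ii) Suppose $2/p+1/q\ne1$, with each of $p,q$ rational or infinite. There is $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every elementary network and rational $\varepsilon>0$, gains $a>0$ with*
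$$\|z(a)\|_p\le|\mathbb V|^\delta\varepsilon,\qquad \|a\|_q\le|\mathbb V|^\delta\,\mathrm{OPT}_{p,q}(\varepsilon).$$

*Proof of i).* The case $p=\infty$ is Theorem 1. For $p<\infty$, the law is (3) with $\alpha=a_0\mathbf 1$ and the single constraint $g(z)=(\|z\|_p^p-\varepsilon^p)/p$. The boundedness and convergence claims follow from Proposition 1 and Lemma 1, as before.

A limit point of $a(t)$ has the form $\hat a_e=a_0+\hat b|\hat z_e|^{p-2}$. If $\hat b=0$, the bound is immediate. Otherwise $\|\hat z\|_p=\varepsilon$, and since $q=p/(p-2)$,
$$\|\hat a\|_q\le a_0|\mathbb E|^{1/q}+\hat b\varepsilon^{p-2}.$$
Let $z'=z(a')$ satisfy $\|z'\|_p\le3\varepsilon/4$. The inequality $s(t-s)\le t^2/4$ and Hölder's inequality give
$$\sum_ea'_ez'_e(\hat z_e-z'_e)\le\frac14\sum_ea'_e\hat z_e^2\le\frac{\varepsilon^2}4\|a'\|_q,$$
$$a_0\sum_e\hat z_e(\hat z_e-z'_e)\ge-\frac{a_0}4\sum_e(z'_e)^2\ge-\frac{\varepsilon^2}4a_0|\mathbb E|^{1/q},$$
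$$\hat b\sum_e|\hat z_e|^{p-2}\hat z_e(\hat z_e-z'_e)\ge\hat b\big(\varepsilon^p-\varepsilon^{p-1}\|z'\|_p\big)\ge\frac{\hat b\varepsilon^p}4.$$
Substituting in (5) yields $\hat b\varepsilon^{p-2}\le\|a'\|_q+a_0|\mathbb E|^{1/q}$, which proves the bound. ∎

Part ii) is proved in Appendix B. The idea is to replace an edge by $N$ parallel paths of length $\ell$, which rescales both its error and the price of its gain. The two scalings are independent exactly when $2/p+1/q\ne1$.

**Remark 3.** For $(p,q)=(2,\infty)$, the law (14) uses a uniform gain. The uniform architecture of [3] is therefore near-optimal for Euclidean error when the cost is the largest gain. For $(p,q)=(2,2)$, which is how the designs in [3] are compared, part ii) applies.

## VII. Case Study: Velocity Coordination Between Two Leaders

A four-vehicle example, solvable by hand, shows that a model can realize the full factor $4/3$ over the law (6).

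Consider consensus on the path $1-2-3-4$ with proportional controllers. Vehicles 1 and 4 are leaders with constant outputs $1$ and $0$. They satisfy Assumption 1 when given the dummy state $\dot x=-x$. The other velocities obey
$$\dot y_2=1+u_2,\qquad \dot y_3=u_3.$$

With gains $(2,\tau,\tau)$, the steady state is $y_2=6/(4+\tau)$ and $y_3=y_2/2$. For small $\tau$, every edge error is at most $3/4$. Hence $\mathrm{OPT}(3/4)\le2$.

Now run (6) with $\varepsilon\in(3/4,1)$ and small $a_0$. The conditions (4) hold for
$$\hat y=(1,2\varepsilon,\varepsilon,0),\qquad \hat a_{12}=a_0,\qquad \hat a_{23}=\hat a_{34}=\frac{1-a_0(2\varepsilon-1)}{\varepsilon}.$$
The limiting error is unique, and here it determines the gains. The law therefore converges to these gains, whose total tends to $2/\varepsilon>2$ as $a_0\to0$.

The first edge has error $2\varepsilon-1<\varepsilon$, so the law abandons it, while the model-based design spends almost everything there. As $\varepsilon\to1$, the law uses at least as much gain as that design, and the ratio of their errors tends to $4/3$. The network of Section V contains many such nearly tight shortcuts, and choosing compatible ones is the covering problem of Lemma 2.

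## VIII. Conclusions and Future Work

For edgewise tolerances and total gain, a decentralized model-free law has the best worst-case ratio available to polynomial-time model-based design, unless $\mathrm P=\mathrm{NP}$. This holds, up to an arbitrarily small additive term, for every nominal controller considered here when the reference tolerance exceeds $\varepsilon/2$. It holds over the whole range for controllers that are convex on $[0,\infty)$. For proportional controllers, the line $2/p+1/q=1$ separates the norm pairs with a constant guarantee from those that are hard to approximate.

These are worst-case statements, and a model can still help on a particular network. The model-free guarantees are asymptotic and include no convergence rate. The reductions use agents with one kink, so the best ratio for linear agents remains open. Other open questions are the sharp constant for finite $p$ on the critical line and the extension to MIMO agents.

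## Appendix

### A. Proving Proposition 1

*Existence.* Consider the convex program
$$\min_y\ K^\star(y)+\sum_e\alpha_e\Gamma(z_e)\quad\text{s.t.}\quad g_j(z)\le0\ \text{ for all } j, \tag{15}$$
where $z=\mathcal E^Ty-\zeta^\star$. The point $y^\circ$ is feasible and has finite cost.

If $y>y^\circ$ entrywise, subtract $s\mathbf 1$ from $y$, where $s=\min_i(y_i-y_i^\circ)$. This leaves $z$ unchanged. The slopes of $K_i^\star$ to the right of $y_i^\circ$ are at least $u_i^\circ$, and $\sum_iu_i^\circ=0$, so the cost does not increase. The case $y<y^\circ$ is symmetric. We may therefore restrict (15) to the closed set
$$\min_i(y_i-y_i^\circ)\le0\le\max_i(y_i-y_i^\circ).$$

On this set, connectivity gives $\|y-y^\circ\|_\infty\le\|z-z^\circ\|_1$. The function $K^\star$ has an affine lower bound, and $\Gamma$ grows superlinearly. The cost is thus coercive on the set. It is also lower semicontinuous, so a minimizer $\hat y$ exists.

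The point $y^\circ\in\mathrm{dom}\,K^\star$ satisfies all constraints strictly. Under this Slater condition, every minimizer satisfies the Karush–Kuhn–Tucker conditions [18, Cor. 28.2.1 and Thm. 28.3]. Since $\partial K^\star=k^{-1}$, these conditions give an equilibrium triple.

*Convergence of the error.* Fix any equilibrium triple, and let $\hat\mu$ be its controller output. With the corresponding storage functions, define
$$\mathcal H=\sum_iH_i(x_i)+\sum_j(b_j-\hat b_j\log b_j).$$
Each $b_j$ stays positive. The function $\mathcal H$ is bounded below, and its sublevel sets are bounded in $(x,b)$. Convexity and (4) give
$$\big(b_j\nabla g_j(z)-\hat b_j\nabla g_j(\hat z)\big)^T(z-\hat z)\ge(b_j-\hat b_j)\big(g_j(z)-g_j(\hat z)\big)\ge(b_j-\hat b_j)g_j(z).$$
The last expression is the time derivative of $b_j-\hat b_j\log b_j$. Also,
$$(u-\hat u)^T(y-\hat y)=-(\mu-\hat\mu)^T(z-\hat z).$$
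Summing (2) over the agents therefore yields
$$\mathcal H(t)+\int_0^t\sum_e\alpha_e\big(\gamma(z_e)-\gamma(\hat z_e)\big)(z_e-\hat z_e)\,ds\le\mathcal H(0).$$

The integrand is nonnegative, so the solution is bounded and exists for all time. Then $\dot x$ is bounded, and the integrand is uniformly continuous and integrable. By Barbalat's lemma it tends to zero. Strict monotonicity of $\gamma$ gives $z(t)\to\hat z$. Since the triple was arbitrary, all equilibrium triples have the same error.

*Limit points of the multipliers.* If $g_j(\hat z)<0$, then $b_j(t)\to0$. Otherwise $g_j(z(t))\to0$. In both cases $\dot b_j\to0$.

Let $t_n\to\infty$ and $b(t_n)\to\bar b$. Then $\bar b\ge0$ and $\bar b_jg_j(\hat z)=0$. Choose $T_n\to\infty$ so slowly that $T_n\sup_{t\ge t_n}\|\dot b(t)\|_\infty\to0$. On the intervals $[t_n,t_n+T_n]$, the input then converges uniformly to
$$\bar u=-\mathcal E\Big(\mathrm{diag}(\alpha)\gamma(\hat z)+\sum_j\bar b_j\nabla g_j(\hat z)\Big).$$
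Along a subsequence, the averages of $y$ over these intervals converge to some $\bar y$, and $\mathcal E^T\bar y-\zeta^\star=\hat z$.

Take any $(u'_i,y'_i)\in k_i$. Apply (2) for this pair on $[t_n,t_n+T_n]$ and divide by $T_n$. The storage function is bounded along the solution, so the limit gives
$$(\bar u_i-u'_i)(\bar y_i-y'_i)\ge0.$$
Maximal monotonicity implies $(\bar u_i,\bar y_i)\in k_i$. Thus $(\bar u,\bar y,\bar b)$ is an equilibrium triple. ∎

### B. Proving Theorem 4 ii)

An *$(N,\ell)$-bundle* joins two vertices by $N$ internally disjoint paths of $\ell\ge2$ edges, with $\varphi=0$ at the interior vertices. Define
$$\omega=\frac{(N\ell)^{1/p}}{\ell},\qquad \kappa=\frac{\ell\,(N\ell)^{1/q}}{N}.$$

**Lemma 5.** *Suppose that in a steady state a bundle has output drop $Z\ge0$ and total flow $\Phi\ge0$. The restrictions of $z$ and $a$ to the bundle satisfy*
$$\|z\|_p\ge\omega Z,\qquad Z\|a\|_q\ge\kappa\Phi.$$
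*Both are equalities when all gains in the bundle are equal.*

*Proof.* The mean of $|z_e|$ over the bundle is $Z/\ell$, so the power-mean inequality gives the first bound. One path carries the flow $Z/\sum_ea_e^{-1}\le Z\ell^{-2}\sum_ea_e$, with sums over that path. Summing over the paths and applying Hölder's inequality gives $\Phi\le Z\ell^{-2}(N\ell)^{1-1/q}\|a\|_q$, which is the second bound. With equal gains, every step is an equality. ∎

Multiplying $(N,\ell)$ by $(M^i,M^j)$ multiplies $\omega$ by $M^{(i+j)/p-j}$ and $\kappa$ by $M^{(i+j)/q+j-i}$. The determinant of these two linear forms in $(i,j)$ is
$$\det\begin{pmatrix}1/p&1/p-1\\1/q-1&1/q+1\end{pmatrix}=\frac2p+\frac1q-1\ne0.$$
We can thus fix integers $i,j$ for which both forms are at least $1$. Put $d=1+\max\{|i|,|j|\}$.

For an integer $M\ge2$, call an $(M^d,M^d)$-bundle a *wire* and an $(M^{d+i},M^{d+j})$-bundle a *barrier*. Their parameters, denoted $(\omega_0,\kappa_0)$ and $(\omega_1,\kappa_1)$ respectively, satisfy
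$$\omega_1\ge M\omega_0,\qquad \kappa_1\ge M\kappa_0. \tag{16}$$

*Construction.* We reduce from Set Splitting, which is NP-complete [23, SP4]. Given $m$ nonempty subsets of an $n$-element set, it asks whether the elements can be colored red and blue so that no subset is monochromatic. By treating components separately, we may assume that the element-subset incidence graph is connected. Let $I\ge\max\{m,n\}$ be the number of incidences, and put
$$Q=4I(m+1)+1,\qquad M=Q^4.$$

For each subset $A$, create vertices $v_A,w_A$. For each element $x$, create vertices $s_x,t_x$. Set
$$\varphi_{v_A}=-1,\qquad \varphi_{w_A}=1,\qquad \varphi_{s_x}(y)=(y-1)_+,\qquad \varphi_{t_x}(y)=-(-y)_+.$$
Join $s_x$ to $t_x$ by a barrier. Whenever $x\in A$, join $v_A$ to $s_x$ and $t_x$ to $w_A$ by wires.

The network is connected, and the sum of its functions $\varphi$ vanishes at $0$, so it is elementary. It has at most $4I+3IM^{4d}\le Q^{16d+1}$ vertices. With $\delta=1/(16d+1)$, we have $|\mathbb V|^\delta\le Q$.

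*If a splitting exists, then $\mathrm{OPT}_{p,q}(Q\omega_0)\le Q\kappa_0$.* Take $0<\iota<1$ and $0<\tau<1/I$. For each incidence $x\in A$, send $\tau$ along $v_A\to s_x\to t_x\to w_A$. For each $A$, send a further $1-\tau|A|$ from $v_A$ to $s_x$ for one red $x\in A$. Send the same amount from $t_{x'}$ to $w_A$ for one blue $x'\in A$.

Let $c_x\in[0,m]$ be the net inflow at $s_x$ if $x$ is red, and the net outflow at $t_x$ if $x$ is blue. Set $y_{v_A}=m+2$, $y_{w_A}=-m-1$, and
$$(y_{s_x},y_{t_x})=\begin{cases}(1+c_x,\ 1+c_x-\iota),&x\text{ red},\\(\iota-c_x,\ -c_x),&x\text{ blue}.\end{cases}$$
The net inflows agree with the functions $\varphi$, and every bundle carries positive downhill flow. This is therefore a steady state for suitable positive gains that are constant on each bundle.

Each of the $2I$ wires has drop in $[1,2m+2]$ and flow at most $1$. Each barrier has drop $\iota$, and the barrier flows sum to $I\tau$. Lemma 5 and the triangle inequality give
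$$\|z\|_p\le4I(m+1)\omega_0+n\iota\omega_1,\qquad \|a\|_q\le2I\kappa_0+I\tau\kappa_1/\iota.$$
Choosing first $\iota$ and then $\tau$ small proves the claim.

*If no splitting exists, then $\|z(a)\|_p\le\omega_1$ implies $\|a\|_q\ge\kappa_1/n$.* By Lemma 5, the drop across every barrier is at most $1$ in absolute value. Color $x$ red if $y_{s_x}>1$, and blue otherwise. For red $x$, we then have $y_{t_x}>0$. Some subset $A$ is monochromatic. Decompose the flow into paths, as in Section V-B.

If $A$ is blue, every path starting at $v_A$ reaches some $s_x$ with output at most $1$. It cannot end at an absorbing $s_{x'}$, whose output exceeds $1$. It therefore ends at some $w_{A'}$ and crosses a barrier.

If $A$ is red, every path ending at $w_A$ passes through some $t_x$ with positive output. It cannot start at a supplying $t_{x'}$, whose output is negative. It therefore starts at some $v_{A'}$ and crosses a barrier.

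In both cases these paths have total weight $1$, so some barrier carries flow at least $1/n$. Its drop is at most $1$, and Lemma 5 proves the claim.

*Conclusion.* Run the supposed algorithm with a rational $\varepsilon\in[Q\omega_0,2Q\omega_0]$. By (16), its output has error at most $2Q^2\omega_0\le\omega_1$. If a splitting exists, the output satisfies $\|a\|_q\le Q^2\kappa_0$. Otherwise it satisfies $\|a\|_q\ge\kappa_1/n\ge Q^3\kappa_0$.

The exponents $p,q$ are fixed and are rational or infinite, and $Q\ge9$. Hence $\varepsilon$ can be chosen, and the two cases distinguished, in polynomial time. This decides Set Splitting, so $\mathrm P=\mathrm{NP}$. ∎
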